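\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Sample Size of the Lucas Critique in Persona-Trained Monte Carlo:\\
Cumulant Identification, Estimation Bounds, and a\\
Sharp Threshold for Unknown Policies}
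\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a persona-trained market, $K$ traders share one policy and differ in their sensitivities to public signals. If the policy is unknown, mean order flow reveals neither the distribution of sensitivities nor the effect of an intervention on them. This paper determines when the fluctuations of the same anonymous order flow reveal both, and how many observations that takes.

The answer depends on one integer: the least degree $r$ of a nonzero polynomial that vanishes on the set of possible orders. Cumulants of order below $r$ cannot separate a heterogeneous market from a suitably chosen homogeneous one. Cumulants up to order $r$ identify the unknown response function and the joint law of a multivariate persona. This holds against all analytic alternatives, under a nondegeneracy condition satisfied by almost every softmax network. Over compact nondegenerate classes, $n$ observed events suffice for consistent estimation of the intervention when $n/K^{r-2}\to\infty$. The condition is necessary, for every estimator and every adaptive design, already on classes of two markets. With orders of up to $L$ lots, the threshold is $K^{2L-1}$ when only net flow is reported, and it is independent of $K$ when volume is reported too.

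Binary orders with an odd response, such as $\tanh$, form a degenerate case that we settle separately. For responses with alternating Taylor coefficients, three cumulants identify the market and two need not, and the threshold is $n\asymp K$. For small signals the minimax rate is $\sqrt{K/n}$, up to an arbitrarily small loss in the exponent.
\end{abstract}

\noindent\textbf{Source paper.} The model and the question come from \citet{ishbulatov}, \href{https://arxiv.org/abs/2607.04627}{arXiv:2607.04627}. The proofs below do not depend on its results.

\section{Introduction}
\label{sec:intro}

A market simulator is built to predict what would happen if the traders were different. In Persona-Trained Monte Carlo (PTMC), a trader with sensitivity $\eta$ answers a signal $z$ with mean order $g(\eta z)$, and the sensitivities follow a distribution $Q$. \citet{ishbulatov} shows that the impact curve $\E_Q[g(\eta z)]$ determines $Q$ when $g$ is known (Theorem~5 there). When $g$ is unknown, the curve cannot even reveal whether traders differ (Proposition~1), and no sample size permits estimation of an intervention on $\eta$ (Theorem~10). The last result is a minimax form of the critique of \citet{lucas}. It leaves every counterfactual resting on a choice of $g$ that the data cannot check.

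That impossibility theorem assumes that the noise around the impact curve carries no structural information. In a market with a fixed population, however, the noise is generated by the traders' own choices. We ask what it reveals, in four steps.

\emph{First, which features of aggregate flow identify an unknown policy?} Let $\cA$ be the set of values that one trader can contribute to the reported total. Let $r$ be the least degree of a nonzero polynomial vanishing on $\cA$. The cumulants of one trader's order then satisfy a known nonlinear equation at order $r$, and none at lower orders. Averaging over different traders breaks the equation, and the manner in which it breaks reveals the population. Theorem~\ref{thm:ident} recovers both $g$ and $Q$ from cumulants up to order $r$. It covers multivariate personas with arbitrary dependence between coordinates, for which the source paper has no identification result (Remark~9 there). Theorem~\ref{thm:equiv} shows that order $r-1$ fails near every policy that gives each order positive probability.

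\emph{Second, how well can the structure be estimated?} Section~\ref{sec:estimation} constructs an estimator that uses no parametric form for the policy or the population. It is consistent when $n/K^{r-2}\to\infty$ (Theorem~\ref{thm:consistency}). Under a quantitative nondegeneracy condition it estimates the intervention at a polynomial rate (Theorem~\ref{thm:rate}).

\emph{Third, can any method use fewer events?} Section~\ref{sec:threshold} shows that none can, even if it uses the whole likelihood and chooses the signals adaptively. The result is the main theorem, Theorem~\ref{thm:threshold}: the Lucas critique binds up to $n\asymp K^{r-2}$ events and ceases to bind beyond that. Table~\ref{tab:r} shows how strongly this depends on what the exchange reports.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Reported total & Vanishing polynomial & $r$ & Threshold \\
\midrule
Net flow; buy, hold or sell & $a^3-a$ & $3$ & $K$\\
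Net flow; orders in $\{-L,\dots,L\}$ & $\prod_{|j|\le L}(a-j)$ & $2L+1$ & $K^{2L-1}$\\
Net flow and submitted volume; any $L$ & $a_1^2-a_2^2$ & $2$ & $1$\\
Count of each order type & $a_1^2-a_1$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\caption{The sample-size threshold $K^{r-2}$ for nondegenerate policies.}
\label{tab:r}
\end{table}

\emph{Fourth, what happens for the source paper's odd response functions?} With binary orders, oddness makes the policy degenerate at order $r=2$. Theorem~\ref{thm:odd} shows that the third cumulant restores identification for a class containing $\tanh$, and that within this class it cannot be dispensed with. The threshold is then $n\asymp K$.

\paragraph{Scope of the guarantees.}
\begin{itemize}
\item[(a)] \emph{Assumed throughout.} The population is fixed across events and its size is known. Traders choose independently given the signal. Personas scale the signal coordinatewise, and the policy is analytic.
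\item[(b)] \emph{Proved under nondegeneracy.} Identification and consistency need a condition that holds for almost every softmax network (Proposition~\ref{prop:generic}). Polynomial rates need a stronger condition, verified here for $\tanh$. The two-point lower bound needs neither.
\item[(c)] \emph{Not claimed.} Nothing is proved under latent common shocks, or for functionals of a whole price path. The target is the source paper's mean response after an intervention.
\end{itemize}

\paragraph{What is new and what is borrowed.} Reading moments of a random coefficient from derivatives at the origin is a known device for a known response \citep{fox,ishbulatov}. Theorem~\ref{thm:equiv} extends the source paper's two-point construction from the mean to all cumulants below order $r$. The cumulant estimator is that of \citet{good}, and the lower bounds use exponential tilting and Le Cam's method. To our knowledge the following are new: the role of the degree $r$, the joint identification of response and population at that order, the threshold $K^{r-2}$, and the construction in Theorem~\ref{thm:odd}.

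\section{Related work}
\label{sec:related}

\paragraph{Random coefficients and unknown responses.} \citet{ichimura}, \citet{gautier} and \citet{fox} identify distributions of coefficients when the choice rule is given. \citet{wang} estimates parametric Berkson models from two conditional moments, and \citet{schennach} treats the nonparametric model with an instrument. The closest mechanism to Theorem~\ref{thm:ident} that we know is in \citet{hernandez}. There, variation in the number of bidders supplies averages of different polynomials of one unknown distribution function, which separates that function from auction-level heterogeneity. In our binary case the cumulants supply such averages. \citet{depaula} identify moments of individual choice probabilities from panels, which require observing each individual.

\paragraph{Fluctuations of sums.} It is classical that unequal success probabilities reduce the variance of a count \citep{hoeffding}. Variance--mean relations are used to infer single-channel behavior in physiology \citep{sigworth} and social interactions in economics \citep{graham}. Moment matching controls total variation between Poisson binomial laws \citep{roos,daskalakis}. Our lower bound needs a Hellinger estimate with the exact power of $K$ for general lattice vectors, which is Lemma~\ref{lem:hellinger}. \citet{fotakis} study learning from powers of a Poisson binomial law, and \citet{klich} and \citet{fishman} study recovery of latent components from aggregate counts.

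\paragraph{Moments and sample complexity.} In high-noise orbit recovery, the lowest moment order that identifies the signal fixes the sample complexity \citep{abbe,bandeira}. \citet{balanov} extend this principle to weak-signal latent-variable models. Our threshold follows the same principle, with aggregation over $K$ traders in place of external noise. The additional work here is to compute the identifying order when both response and population are infinite-dimensional.

\section{Formal setup}
\label{sec:setup}

\subsection{The market and the target}

The \emph{alphabet} $\cA\subset\Z^q$ is finite and is not contained in an affine hyperplane. For example, if net flow and volume are both reported, an order of $j$ lots contributes $(j,|j|)$. Let $\cI_R$ be the space of real polynomials of degree at most $R$ that vanish on $\cA$, and put
\[
r=\min\{R:\cI_R\neq\{0\}\}\ge2 .
\]
For $q=1$ we have $r=|\cA|$.

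A \emph{signal} is a vector $z\in\cZ=[-1,1]^d$, whose coordinates might be news, trend and losses. A \emph{persona} is a vector of sensitivities $\eta\in[0,\bar\eta]^d$, where $\bar\eta>1$. Products such as $\eta z$ are coordinatewise. A \emph{policy} assigns a probability vector $\pi(\cdot\mid x)$ on $\cA$ to each $x\in\cX=[-2\bar\eta,2\bar\eta]^d$. It is \emph{positive} if all these probabilities are positive. Its response function is $g(x)=\sum_a a\,\pi(a\mid x)$.

A \emph{structure} is a pair $S=(\pi,Q)$ with $Q$ a law of personas. It is a \emph{$K$-market} if $Q$ is the empirical law of $K$ personas $\eta^{(1)},\dots,\eta^{(K)}$. At event $i$, given the past and the signal $z_i$, the traders independently draw $a_i^{(k)}\sim\pi(\cdot\mid\eta^{(k)}z_i)$. The analyst knows $K$ and $\cA$ and observes only
\[
(z_i,Y_i),\qquad Y_i=\sum_{k=1}^K a_i^{(k)},\qquad i=1,\dots,n .
\]

Fix $\rho_0>0$, $B\ge1$ and $\underline m\in(0,1]$. Let $\cM$ be the class of all structures satisfying the following two assumptions.
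\begin{itemize}
\item[\textbf{(P)}] \emph{(Analytic policy.)} Each $\pi(a\mid\cdot)$ extends holomorphically, with modulus at most $B$, to $U=\{x\in\mathbb C^d:\operatorname{dist}_\infty(x,\cX)<\rho_0\}$.
\item[\textbf{(Q)}] \emph{(Normalized population.)} $\E_Q[\eta_l]=1$ for each $l$, and $\E_Q[\min_l\eta_l]\ge\underline m$.
\end{itemize}
The first part of (Q) fixes units, since a rescaling of $\eta_l$ can be absorbed into the policy. The second part is automatic when $d=1$. By Jensen's inequality the moments $m_\alpha=\E_Q[\eta^\alpha]$, $\alpha\in\mathbb N_0^d$, satisfy
\begin{equation}
\underline m^{|\alpha|}\le m_\alpha\le\bar\eta^{|\alpha|}.
\label{eq:mbounds}
\end{equation}
By Montel's theorem, $\cM$ is compact under locally uniform convergence of $\pi$ and weak convergence of $Q$.

The target is the mean order at a fixed signal $z_0\in\cZ$ after every sensitivity is raised by a fixed $\tau\in[0,\bar\eta]^d$:
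\[
T(S)=T_{z_0}(S)=\E_Q\big[g\big((\eta+\tau)z_0\big)\big].
\]
Constants $c,C$ may change from line to line. They never depend on $n$ or $K$. Each finite-dimensional space carries a fixed norm $|\cdot|$.

\subsection{Cumulant curves}

Let $E_R$ be the space of polynomials in $t\in\R^q$ of degree at most $R$ with no constant term. Put $P_x(t)=\sum_a\pi(a\mid x)e^{t\cdot a}$, and let $\kappa(x)\in E_R$ be the Taylor polynomial of degree $R$ of $\log P_x$. It lists the cumulants of one order up to order $R$. Its coefficients are polynomials in the probabilities $\pi(a\mid x)$, and its linear part is $t\cdot g(x)$. The \emph{cumulant curve of order $R$} is
\[
A_S(z)=\E_Q[\kappa(\eta z)] .
\]
Cumulants add over independent summands. So in a $K$-market, $KA_S(z)$ lists the cumulants of $Y$ given $z$. The case $R=1$ is the impact curve.

We write $F_\alpha$ for the Taylor coefficients at the origin of a function $F$. Termwise integration gives
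\begin{equation}
(A_S)_\alpha=m_\alpha\,\kappa_\alpha .
\label{eq:product}
\end{equation}
The functions $A_S$ and $z\mapsto T_z(S)$ are holomorphic and bounded, uniformly over $\cM$, on $V=\{z:\operatorname{dist}_\infty(z,\cZ)<\rho_0/(2\bar\eta)\}$.

\section{Identifiability of an unknown policy and population}
\label{sec:ident}

\subsection{The constraint imposed by the alphabet}

Equation~\eqref{eq:product} reveals only products. To separate the factors, define a polynomial map $\Phi$ from $E_R$ to the dual of $\cI_R$ by
\[
\Phi(\kappa)(f)=f(\partial_t)\,e^{\kappa(t)}\big|_{t=0}.
\]
This map depends only on $\cA$. Since $e^{\kappa(x)}$ agrees with $P_x$ through degree $R$, every policy satisfies
\begin{equation}
\Phi(\kappa(x))(f)=\sum_a\pi(a\mid x)f(a)=0 .
\label{eq:constraint}
\end{equation}
Let $N=D\Phi(\kappa_0)$ be the derivative at $\kappa_0=\kappa(0)$. Explicitly, $(Nv)(f)=f(\partial_t)[P_0(t)v(t)]|_{t=0}$.
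\begin{itemize}
\item[\textbf{(N)}] \emph{(Nondegeneracy.)} A policy, or a structure with that policy, is \emph{$R$-nondegenerate} if $N\kappa_\alpha\ne0$ for every $\alpha$ with $|\alpha|\ge2$.
\end{itemize}
This requires $R\ge r$. For $\cA=\{0,1\}$ and $R=2$, it says that $(g(x)-g(0))^2$ has no vanishing Taylor coefficient of degree two or more. By \eqref{eq:mbounds} and \eqref{eq:product}, whether (N) holds is determined by the observable curve $A_S$.

\begin{proposition}[Almost every softmax network is nondegenerate]
\label{prop:generic}
Let $\{\pi_w:w\in\R^p\}$ be a family of policies that is jointly real-analytic in $(w,x)$. Suppose each logit policy $\pi(a\mid x)\propto\exp\{c_a+c_a'(x_1+\dots+x_d)\}$ is a limit of members of the family, in the sense that all Taylor coefficients at the origin converge. Then $\pi_w$ is $r$-nondegenerate for Lebesgue-almost every $w$. This applies to multinomial logit and to every fully connected $\tanh$ network with biases and a softmax head.
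\end{proposition}

The proof is in Appendix~\ref{app:generic}. The analyst is not assumed to know the architecture.

\subsection{Identification from order $r$ upward}

\begin{theorem}[Fluctuations identify response and population]
\label{thm:ident}
Let $S\in\cM$ be $R$-nondegenerate and let $\tilde S\in\cM$ be arbitrary. If their cumulant curves of order $R$ agree on a nonempty open set of signals, then $\tilde Q=Q$ and $\tilde\kappa=\kappa$ on $\cX$. In particular $\tilde g=g$ and $T(\tilde S)=T(S)$. If $q=1$, then also $\tilde\pi=\pi$.
\end{theorem}

\begin{proof}
By analyticity the curves agree on $V$, so $m_\alpha\kappa_\alpha=\tilde m_\alpha\tilde\kappa_\alpha$ for all $\alpha$. For $|\alpha|\le1$ both moments equal one, so $\kappa_\alpha=\tilde\kappa_\alpha$. In particular the two structures have the same $\kappa_0$ and the same $N$.

Write $\Phi(\kappa_0+v)=Nv+\Psi(v)$, where the polynomial $\Psi$ has no constant or linear term. By \eqref{eq:constraint},
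\[
N\kappa_\alpha=-\big[\Psi(\kappa-\kappa_0)\big]_\alpha ,
\]
and likewise for $\tilde\kappa$. The right side involves only coefficients $\kappa_\beta$ with $|\beta|<|\alpha|$.

Let $|\alpha|\ge2$, and suppose the coefficients of $\kappa$ and $\tilde\kappa$ agree in all lower degrees. Then $N\tilde\kappa_\alpha=N\kappa_\alpha$, and this vector is nonzero by (N). Applying $N$ to $m_\alpha\kappa_\alpha=\tilde m_\alpha\tilde\kappa_\alpha$ gives $m_\alpha=\tilde m_\alpha$. This number is positive, so $\kappa_\alpha=\tilde\kappa_\alpha$.

By induction all coefficients and all moments agree. Analytic continuation gives $\kappa=\tilde\kappa$, and a compactly supported law is determined by its moments. Finally, if $q=1$, the first $R\ge|\cA|$ moments determine a law on $\cA$.
\end{proof}

\subsection{Observational equivalence below order $r$}

For $v\in\R^{\cA}$ let $D_v(t)=\sum_av(a)e^{t\cdot a}$, and let $\mathsf Jv$ be its Taylor polynomial of degree $r-1$.

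\begin{lemma}[Low moments are unconstrained]
\label{lem:onto}
The map $\mathsf J$ is onto the polynomials of degree at most $r-1$.
\end{lemma}

\begin{proof}
Every linear functional on these polynomials has the form $f(\partial_t)|_{t=0}$ with $\deg f\le r-1$. It sends $\mathsf Jv$ to $\sum_av(a)f(a)$. If it annihilates the range, then $f\in\cI_{r-1}=\{0\}$.
\end{proof}

\begin{theorem}[Heterogeneity can be absorbed into the policy]
\label{thm:equiv}
Let $\pi$ be a positive policy satisfying (P). For all small $s>0$ there is a positive policy $\pi_s$, holomorphic and equal to $\pi+O(s^2)$ on a fixed complex neighborhood of $\cX$, with the following properties. Let $Q$ satisfy (Q) and be supported in $[0,\bar\eta/(1+s)]^d$. Let $Q_s$ be the law of $(1\pm s)\eta$, with $\eta\sim Q$ and an independent fair sign. Put
\[
S^1_s=(\pi,Q_s),\qquad S^2_s=(\pi_s,Q).
\]
\begin{enumerate}
\item[(i)] $S^1_s$ and $S^2_s$ have the same cumulant curve of order $r-1$.
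\item[(ii)] $T(S^2_s)-T(S^1_s)=\tfrac12s^2\,\Gamma+O(s^4)$, where
\[
\Gamma=\Gamma(\pi,Q)=\E_Q\Big[\nabla^2g\big((\eta+\tau)z_0\big)\big[\tau z_0,\,(2\eta+\tau)z_0\big]\Big].
\]
\item[(iii)] If $\pi$ is $R$-nondegenerate, so is $\pi_s$ for all but countably many $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take cumulants to order $r-1$, and set $\kappa^s(x)=\tfrac12\kappa((1-s)x)+\tfrac12\kappa((1+s)x)$. Let $\mathsf M(\kappa)$ be the Taylor polynomial of degree $r-1$ of $e^\kappa$. Let $\mathsf J^{-1}$ be a linear right inverse of $\mathsf J$, which exists by Lemma~\ref{lem:onto}. Define
\[
\pi_s(\cdot\mid x)=\pi(\cdot\mid x)+\mathsf J^{-1}\big[\mathsf M(\kappa^s(x))-\mathsf M(\kappa(x))\big].
\]
The bracket has no constant term, so the entries of $\pi_s$ sum to one. The bracket is $O(s^2)$ uniformly on a complex neighborhood of $\cX$, so $\pi_s$ is positive for small $s$. Since $\mathsf J\pi_s=\mathsf M(\kappa^s)$, the cumulants of $\pi_s$ up to order $r-1$ are $\kappa^s$. Both curves therefore equal $\E_Q[\kappa^s(\eta z)]$, which proves (i).

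For (ii), put $u=\eta z_0$ and $w=\tau z_0$. Because $r-1\ge1$, the response of $\pi_s$ is $\tfrac12\sum_\pm g((1\pm s)x)$. Hence
\[
T(S^2_s)=\tfrac12\sum_\pm\E_Q\,g\big(u+w\pm s(u+w)\big),\qquad
T(S^1_s)=\tfrac12\sum_\pm\E_Q\,g(u+w\pm su).
\]
Expand in $s$. The odd powers cancel, and $\nabla^2g[u+w,u+w]-\nabla^2g[u,u]=\nabla^2g[w,2u+w]$.

For (iii), each Taylor coefficient of $\pi_s$ is a polynomial in $s$. So each vector in condition (N) for $\pi_s$ is a polynomial in $s$ that is nonzero at $s=0$. It vanishes for only finitely many $s$.
\end{proof}

Both structures lie in $\cM$ after $\rho_0$ is decreased and $B$ is increased. If $Q=\delta_{\one}$, with $\one=(1,\dots,1)$, then $S^1_s$ is heterogeneous and $S^2_s$ is homogeneous. If $d=q=1$, $\tau,z_0>0$ and $g''<0$ on the positive axis, as in the source paper, then $\Gamma<0$.

\section{Estimation: consistency and polynomial rates}
\label{sec:estimation}

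Fix $R\ge r$, and let $\lambda$ be the uniform law on $\cZ$. The upper bounds hold under either of two designs.
\begin{itemize}
\item[\textbf{(D1)}] \emph{(Repeated signals.)} There are $\lfloor n/R\rfloor$ i.i.d.\ signals with law $\lambda$, and each occurs at $R$ events.
\item[\textbf{(D2)}] \emph{(Event study.)} $d=1$, $R\ge3$, and the $n$ signals are i.i.d.\ with law $\lambda$.
\end{itemize}
Let $L_\alpha$ be the product Legendre polynomials, orthonormal in $L^2(\lambda)$. For a function $F$, or for a formal Legendre series, put
\[
\|F\|_*=\sum_\alpha(1+|\alpha|)^{-d-2}\,\big|\langle F,L_\alpha\rangle\big|,
\qquad\text{and let}\qquad v_{n,K}=\sqrt{K^{R-2}/n}.
\]

\begin{lemma}[Estimating the cumulant curve]
\label{lem:curve}
Assume (D1) or (D2), and $n\ge\max(R,K^{R-2})$. There is an estimator $\hat A$ with $\E_S\|\hat A-A_S\|_*\le Cv_{n,K}$ for every $K$-market $S\in\cM$.
\end{lemma}

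\begin{proof}
Following \citet{good}, from a batch $Y_1,\dots,Y_R$ form
\[
Z_k=\sum_{j=1}^k\omega_k^jY_j,\qquad
W(t)=\frac1K\sum_{k=1}^R\frac{\operatorname{Re}\,(t\cdot Z_k)^k}{k\cdot k!},
\]
where $\omega_k$ is a primitive $k$th root of unity. Write $\operatorname{cum}_m$ for the $m$th cumulant. Given the signals,
\begin{equation}
\operatorname{cum}_m(t\cdot Z_k)=\sum_{j=1}^k\omega_k^{jm}\operatorname{cum}_m(t\cdot Y_j).
\label{eq:good}
\end{equation}

\emph{Design (D1).} Batch the events that share a signal $z$. Then \eqref{eq:good} vanishes for $m<k$, so $\E[(t\cdot Z_k)^k\mid z]=k\operatorname{cum}_k(t\cdot Y_1)$. Hence $\E[W\mid z]=A_S(z)$. For $k\ge2$, $Z_k$ is a centered sum of $kK$ independent bounded vectors, so $\E[|Z_k|^{2k}\mid z]\le CK^k$. Also $|Z_1|\le CK$. Therefore $\E[|W|^2\mid z]\le CK^{R-2}$. Estimate $\langle A_S,L_\alpha\rangle$ by the average of $WL_\alpha(z)$ over batches. This is unbiased with variance at most $Cv_{n,K}^2$. Summing with the weights of $\|\cdot\|_*$ gives the claim.

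\emph{Design (D2).} Here $n\ge K$. Cut $[-1,1]$ at every $R$th order statistic into intervals $I_i$ containing $R$ signals each, merging any remainder into the last interval. Form $W_i$ from $R$ events in $I_i$, and put $\hat A=\sum_iW_i\one_{I_i}$. The curve $A_S$ is uniformly Lipschitz. So for any $z\in I_i$, \eqref{eq:good} differs by $O(K|I_i|)$ from its value at a common signal $z$. The moment--cumulant formula then gives, conditionally on the signals,
\[
|\E W_i-A_S(z)|\le C|I_i|(1+K|I_i|)^R,\qquad \E|W_i|^2\le CK^{R-2}(1+K|I_i|)^{2R}.
\]
Put $\Sigma=\sum_i|I_i|^2(1+K|I_i|)^{2R}$. Each $|I_i|$ is a sum of at most $2R$ uniform spacings, so $\E|I_i|^p\le C_pn^{-p}$ and $\E\Sigma\le C/n$. The $W_i$ are conditionally independent, and $|L_\alpha|\le\sqrt{2\alpha+1}$. Thus $\langle\hat A,L_\alpha\rangle$ has conditional bias at most $C\sqrt{2\alpha+1}\,\Sigma$ and conditional variance at most $C(2\alpha+1)K^{R-2}\Sigma$. Its mean absolute error is at most $C\sqrt{2\alpha+1}\,v_{n,K}$, which is summable against the weights.
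\end{proof}

Let $\hat S=(\hat\pi,\hat Q)$ be a measurable minimizer of $\|A_{\tilde S}-\hat A\|_*$ over all $\tilde S\in\cM$. It exists because $\cM$ is compact and the criterion is continuous. The triangle inequality gives
\begin{equation}
\E_S\|A_{\hat S}-A_S\|_*\le Cv_{n,K}.
\label{eq:fit}
\end{equation}

\begin{theorem}[Consistency, uniformly in the population size]
\label{thm:consistency}
Assume (D1) or (D2). Let $\cM_0\subset\cM$ be a compact set of $R$-nondegenerate structures. If $n/K^{R-2}\to\infty$, then, uniformly over $K$-markets $S\in\cM_0$,
\[
\E_S\Big[W_1(\hat Q,Q)+\sup_{\cX}|\hat\kappa-\kappa|+|T(\hat S)-T(S)|\Big]\to0 ,
\]
where $W_1$ is the Wasserstein distance.
\end{theorem}

\begin{proof}
Let $\ell(\tilde S,S)$ be the loss in brackets with $\tilde S$ in place of $\hat S$. It is continuous and bounded on $\cM\times\cM$. Let $\Omega(u)$ be its supremum over $\tilde S\in\cM$ and $S\in\cM_0$ with $\|A_{\tilde S}-A_S\|_*\le u$. If $\Omega(u)$ did not tend to zero with $u$, compactness would give such a pair with equal curves and positive loss. That contradicts Theorem~\ref{thm:ident}. By \eqref{eq:fit} and Markov's inequality, the risk is at most $\Omega(v_{n,K}^{1/2})+Cv_{n,K}^{1/2}$.
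\end{proof}

For example, $\cM_0$ may consist of one nondegenerate policy paired with every population satisfying (Q). The estimator does not depend on $\cM_0$. For a rate we use a quantitative form of (N).
\begin{itemize}
\item[\textbf{(N$_\chi$)}] \emph{(Regularity.)} For some $\chi\ge1$ and all $|\alpha|\ge2$, $\ \chi^{-|\alpha|}\le|\kappa_\alpha|\le\chi|N\kappa_\alpha|$.
\end{itemize}

\begin{theorem}[Polynomial rates for the intervention]
\label{thm:rate}
In the setting of Lemma~\ref{lem:curve}, let the $K$-market $S\in\cM$ satisfy (N$_\chi$). For each $\theta\in(0,1)$ there are $z_*>0$ and $C$, depending only on $\cM,R,\chi,\theta$, such that
\[
\E_S|T(\hat S)-T(S)|\le C\,v_{n,K}^{\theta}\qquad\text{whenever }|z_0|_\infty\le z_* .
\]
For some $\theta>0$ the bound holds for all $z_0\in\cZ$.
\end{theorem}

\begin{proof}
Let $\tilde S\in\cM$ be arbitrary, and put $F=A_{\tilde S}-A_S$ and $\xi=\|F\|_*$. By \eqref{eq:fit} and Jensen's inequality it suffices to prove $|T(\tilde S)-T(S)|\le C\xi^\theta$. We may assume that $\xi$ is small. We use the submultiplicative norms $\|F\|_\rho=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$.

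\emph{Step 1: Taylor coefficients of the curve.} Since $F$ is bounded and holomorphic on $V$, its Legendre coefficients are at most $Ce^{-b|\alpha|}$ for some $b>0$. They are also at most $(1+|\alpha|)^{d+2}\xi$. Taking a geometric mean,
\[
|\langle F,L_\alpha\rangle|\le C\xi^\theta(1+|\alpha|)^{d+2}e^{-(1-\theta)b|\alpha|}.
\]
Laplace's integral for the Legendre polynomials gives $|L_\alpha(z)|\le C(1+|\alpha|)^{d/2}e^{|\alpha||z|_\infty}$ for complex $z$. Choose $\rho_1>0$ with $2\rho_1<\min\{(1-\theta)b,\rho_0/(2\bar\eta)\}$. Then $|F|\le C\xi^\theta$ on the polydisc of radius $2\rho_1$, and Cauchy's estimates give $\|F\|_{\rho_1}\le C\xi^\theta$.

\emph{Step 2: the response.} Put $\Delta=\tilde\kappa-\kappa$. By \eqref{eq:product},
\[
\Delta_\alpha=\Big(\frac{m_\alpha}{\tilde m_\alpha}-1\Big)\kappa_\alpha+\frac{F_\alpha}{\tilde m_\alpha}.
\]
The first term vanishes for $|\alpha|\le1$. For $|\alpha|\ge2$, (N$_\chi$) bounds its norm by $\chi$ times the norm of its image under $N$. Hence $|\Delta_\alpha|\le\chi|N\Delta_\alpha|+C|F_\alpha|/\tilde m_\alpha$, and by \eqref{eq:mbounds},
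\[
\|\Delta\|_\rho\le\chi\|N\Delta\|_\rho+C\|F\|_{\rho/\underline m}.
\]
Both policies satisfy \eqref{eq:constraint}, so $G(x)\Delta(x)=0$, where $G(x)=\int_0^1D\Phi(\kappa(x)+u\Delta(x))\,du$. The function $G$ is holomorphic and uniformly bounded on $U$. Moreover $|G(0)-N|\le C|\Delta_0|=C|F_0|$. For $\rho\le\rho_0/2$ it follows that
\[
\|N\Delta\|_\rho=\|(N-G)\Delta\|_\rho\le C(\rho+\xi^\theta)\|\Delta\|_\rho<\infty .
\]
Fix a small $\rho\le\underline m\rho_1$. For small $\xi$ we get $\chi\|N\Delta\|_\rho\le\frac12\|\Delta\|_\rho$, and therefore $\|\Delta\|_\rho\le C\xi^\theta$.

\emph{Step 3: the moments and the target.} We have $(m_\alpha-\tilde m_\alpha)\kappa_\alpha=\tilde m_\alpha\Delta_\alpha-F_\alpha$. The lower bound in (N$_\chi$) gives $|m_\alpha-\tilde m_\alpha|\le C_1^{|\alpha|}\xi^\theta$. The Taylor coefficient of $z\mapsto T_z(S)$ at $\alpha$ is
\[
g_\alpha\sum_{\beta\le\alpha}\binom\alpha\beta\tau^{\alpha-\beta}m_\beta .
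\]
So the coefficients for $S$ and $\tilde S$ differ by at most $C_2^{|\alpha|+1}\xi^\theta$. Summing gives $|T_z(\tilde S)-T_z(S)|\le C\xi^\theta$ for all complex $z$ with $|z|_\infty\le z_*$, once $z_*\le1/(2C_2)$ is small.

For general $z_0$, consider $\zeta\mapsto T_{\zeta z_0}(\tilde S)-T_{\zeta z_0}(S)$. It is holomorphic and uniformly bounded on a fixed neighborhood of $[0,1]$, and it is $O(\xi^\theta)$ on $|\zeta|\le z_*$. Finitely many applications of Hadamard's three-circles theorem bound its value at $\zeta=1$ by $C\xi^{\theta'}$, for a fixed $\theta'>0$.
\end{proof}

\section{The threshold: when the Lucas critique binds}
\label{sec:threshold}

\subsection{Matching moments make sums hard to distinguish}

Theorem~\ref{thm:equiv} concerns only cumulants, whereas an estimator may use the whole law of $Y$. The next lemma closes that gap. Write $H^2(p,\tilde p)=\sum_y(\sqrt{p(y)}-\sqrt{\tilde p(y)})^2$.

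\begin{lemma}[Hellinger distance between lattice sums]
\label{lem:hellinger}
Let $\cB\subset\Z^q$ be finite and not contained in an affine hyperplane. For $j=1,\dots,J$ let $\mu_j,\tilde\mu_j$ be laws on $\cB$ with all masses at least $c_0>0$. Suppose that they have the same moments of every degree less than $k$, and that $\|\mu_j-\tilde\mu_j\|_1\le\varepsilon$. Then
\[
H^2(\mu_1*\dots*\mu_J,\ \tilde\mu_1*\dots*\tilde\mu_J)\le C\varepsilon^2J^{2-k},
\]
where $C$ depends only on $\cB,c_0,k$.
\end{lemma}

\begin{proof}
After an affine change of coordinates we may assume that $\cB-\cB$ generates $\Z^q$. Put $\sigma_j=\tilde\mu_j-\mu_j$. For $u\in[0,1]$ let $X_j\sim\mu_j+u\sigma_j$ be independent, and let $p_u$ be the law of $Y=\sum_jX_j$. With $h_j=\sigma_j/(\mu_j+u\sigma_j)$, the score is
\[
\partial_u\log p_u(y)=\sum_j\E[h_j(X_j)\mid Y=y].
\]
We claim that for every $y$ in the support,
\begin{equation}
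\big|\E[h_j(X_j)\mid Y=y]\big|\le C\varepsilon\Big(J^{-1/2}+\frac{|y-\E Y|}{J}\Big)^k .
\label{eq:conditional}
\end{equation}
Since $|h_j|\le\varepsilon/c_0$, it suffices to prove this when $J$ is large and $|y-\E Y|/J$ is below a small constant.

\emph{Step 1: tilting.} Let $\Lambda(\vartheta)=J^{-1}\log\E e^{\vartheta\cdot Y}$. On $|\vartheta|\le1$ we have $\nabla^2\Lambda\succeq c_1I$, because the tilted masses are bounded below. If $|y-\E Y|/J<c_1/2$, the function $\Lambda(\vartheta)-\vartheta\cdot y/J$ is positive on the unit sphere and zero at the origin. So it has an interior minimizer $\vartheta$. This satisfies $\nabla\Lambda(\vartheta)=y/J$ and $|\vartheta|\le|y-\E Y|/(c_1J)$. Let $\Prob_\vartheta$ have density proportional to $e^{\vartheta\cdot Y}$. Under $\Prob_\vartheta$ the summands remain independent, $\E_\vartheta Y=y$, and the conditional law given $Y=y$ is unchanged.

\emph{Step 2: the denominator.} Let $\varphi_j$ be the characteristic function of $X_j$ under $\Prob_\vartheta$. For $t\in[-\pi,\pi]^q$,
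\[
1-|\varphi_j(t)|^2\ge c\sum_{b,b'\in\cB}\big(1-\cos t\cdot(b-b')\big)\ge c'|t|^2 .
\]
The second inequality holds because the sum vanishes only at $t=0$, where its Hessian is positive definite. Hence $|\varphi_j(t)|\le e^{-c|t|^2}$. By Fourier inversion,
\[
J^{q/2}\,\Prob_\vartheta(Y=y)=(2\pi)^{-q}\int_{\sqrt J[-\pi,\pi]^q}\E_\vartheta\, e^{it\cdot(Y-y)/\sqrt J}\,dt .
\]
The integrand is bounded by $e^{-c|t|^2}$. On bounded sets it differs from $\exp(-\frac12t^\top\nabla^2\Lambda(\vartheta)t)$ by $O(J^{-1/2})$, uniformly in the laws and in $\vartheta$. As $\nabla^2\Lambda$ is bounded above, $\Prob_\vartheta(Y=y)\ge cJ^{-q/2}$ for large $J$.

\emph{Step 3: the numerator.} The signed measure $\sigma_j$ annihilates polynomials of degree less than $k$. Taylor's theorem therefore gives
\[
\big|\E_\vartheta[h_j(X_j)e^{it\cdot X_j}]\big|\le C\Big|\sum_b\sigma_j(b)e^{(\vartheta+it)\cdot b}\Big|\le C\varepsilon(|\vartheta|+|t|)^k .
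\]
By Fourier inversion again,
\[
\big|\E_\vartheta[h_j(X_j)\one\{Y=y\}]\big|\le C\varepsilon\int(|\vartheta|+|t|)^ke^{-c(J-1)|t|^2}dt\le C\varepsilon(|\vartheta|+J^{-1/2})^kJ^{-q/2}.
\]
Dividing by the bound of Step~2 proves \eqref{eq:conditional}.

\emph{Step 4: Fisher information.} Since $\E|Y-\E Y|^{2k}\le CJ^k$, \eqref{eq:conditional} gives $I(u)=\E[(\partial_u\log p_u(Y))^2]\le C\varepsilon^2J^{2-k}$. Finally $H(p_0,p_1)\le\frac12\int_0^1\sqrt{I(u)}\,du$.
\end{proof}

We use Le Cam's inequality in the following form \citep[Ch.~2]{tsybakov}. Suppose the laws of $Y$ under $S$ and $\tilde S$ satisfy $H^2\le\bar H^2\le1$ at every signal. Conditioning on one event at a time shows that the Hellinger affinity of the two samples is at least $(1-\bar H^2/2)^n\ge e^{-n\bar H^2}$. This remains true when each signal is chosen from the past. The overlap $\int\min(dP,d\tilde P)$ is at least half the squared affinity. Hence the two error probabilities of any test sum to at least $\frac12e^{-2n\bar H^2}$, and every estimator satisfies
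\begin{equation}
\max\big\{\E_S|\hat T-T(S)|,\ \E_{\tilde S}|\hat T-T(\tilde S)|\big\}\ge\tfrac14\,|T(S)-T(\tilde S)|\,e^{-2n\bar H^2}.
\label{eq:lecam}
\end{equation}

\subsection{The lower bound and the sharp threshold}

\begin{theorem}[A finite-sample Lucas critique]
\label{thm:lower}
In Theorem~\ref{thm:equiv}, let $K$ be even and let $Q$ be the empirical law of $K/2$ personas. Then $S^1_s$ and $S^2_s$ are $K$-markets. For all small $s$, every adaptive design and every estimator,
\[
\max_{i=1,2}\E_{S^i_s}|\hat T-T(S^i_s)|\ \ge\ \tfrac18\big(|\Gamma|s^2-Cs^4\big)\exp\big(-Cns^4/K^{r-2}\big).
\]
Neither $C$ nor the smallness required of $s$ depends on $Q$, $n$ or $K$.
\end{theorem}

\begin{proof}
Assign two traders to each of the $K/2$ personas $\eta$. Under $S^1_s$ they have personas $(1-s)\eta$ and $(1+s)\eta$ and use $\pi$. Under $S^2_s$ both have persona $\eta$ and use $\pi_s$. Fix a signal $z$, and compare the two laws of the pair's total on $\cB=\cA+\cA$.

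Both laws have cumulants $2\kappa^s(\eta z)$ up to order $r-1$, and hence equal moments of degree less than $r$. Both are within $O(s^2)$ of $\pi(\cdot\mid\eta z)*\pi(\cdot\mid\eta z)$. For the first this holds because it is a smooth even function of $s$, and for the second because $\pi_s=\pi+O(s^2)$. Their masses are bounded below since $\pi$ is positive. Lemma~\ref{lem:hellinger} gives $H^2\le Cs^4K^{2-r}$, which is at most one for small $s$. Now apply \eqref{eq:lecam} and Theorem~\ref{thm:equiv}(ii).
\end{proof}

For a class $\cM_0$ define the minimax risk
\[
\cR_{n,K}(\cM_0)=\inf\ \sup_{S}\ \E_S|\hat T-T(S)| .
\]
The infimum is over all adaptive designs with $n$ events and all estimators. The supremum is over the $K$-markets in $\cM_0$.

\begin{theorem}[The threshold is $K^{r-2}$]
\label{thm:threshold}
Let $\pi$ be a positive, $r$-nondegenerate, analytic policy with $\Gamma(\pi,\delta_{\one})\ne0$. Arbitrarily close to $(\pi,\delta_{\one})$ there are two $r$-nondegenerate structures, one heterogeneous with policy $\pi$ and one homogeneous, with the following property. Let $\cM_0$ be any compact class of $r$-nondegenerate structures that contains both. Then, along any sequence of pairs $(n,K)$ with $K$ even,
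\[
\cR_{n,K}(\cM_0)\to0\qquad\Longleftrightarrow\qquad\frac{n}{K^{r-2}}\to\infty .
\]
The implication from right to left holds for every compact class of $r$-nondegenerate structures and for all $K$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:consistency} with $R=r$ and design (D1).

For necessity take $Q=\delta_{\one}$ in Theorem~\ref{thm:equiv}. Fix a small $s$ outside the countable set in part~(iii), with $Cs^2<|\Gamma|$. Both structures are then $r$-nondegenerate, and both are $K$-markets for every even $K$. If $n/K^{r-2}$ stays bounded along a subsequence, Theorem~\ref{thm:lower} bounds the risk away from zero along it.
\end{proof}

\begin{remark}[Reading the threshold]
(i) While $n/K^{r-2}$ is bounded, no test distinguishes the two markets consistently, so even the presence of heterogeneity stays uncertain. (ii) If $\Gamma\ne0$, taking $s^2$ of order $\min\{1,\sqrt{K^{r-2}/n}\}$ in Theorem~\ref{thm:lower} gives a local minimax lower bound of that order. (iii) The population must persist across events. If it is redrawn independently at each event, the data have the law of a homogeneous market that uses the mixture $\E_Q[\pi(\cdot\mid\eta z)]$. The source paper's observational equivalence then holds for every $n$.
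\end{remark}

\section{Odd response functions: the third cumulant}
\label{sec:odd}

Let $d=1$, $\cA=\{-1,1\}$ and $\pi(\pm1\mid x)=\frac12(1\pm g(x))$. This is the simplest market that realizes a given response function. The first three cumulants of one order are
\[
g,\qquad 1-g^2,\qquad -2g+2g^3 .
\]
The source paper takes $g(x)=\sum_{j\text{ odd}}b_jx^j$. Then $g^2$ is even, so (N) fails at order $r=2$. We work with the following class.
\begin{itemize}
\item[\textbf{(G$_c$)}] \emph{(Alternating coefficients.)} $g$ is odd, $b_1\ge c$, and $c\le-b_{j+2}/b_j\le1/c$ for all odd $j$.
\end{itemize}
Let $\cM_c$ be the set of structures in $\cM$ satisfying (G$_c$). The coefficients of $\tanh$ alternate in sign, with $|b_j|=2(2/\pi)^{j+1}\sum_{k\text{ odd}}k^{-j-1}$. So $\tanh$ satisfies (G$_{1/4}$).

\begin{theorem}[For odd responses the threshold is $K$]
\label{thm:odd}
Let $\bar\eta\ge5$, $\tau>0$ and $z_0\neq0$, and let $c>0$ be small enough, independently of $z_0$.
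\begin{enumerate}
\item[(i)] Every $S\in\cM_c$ satisfies (N$_\chi$) with $R=3$, for some $\chi=\chi(c)$. So its first three cumulant curves identify $(g,Q)$ within $\cM$.
\item[(ii)] There are $S,\tilde S\in\cM_c$ with the same mean and variance at every signal, and with $T(S)\ne T(\tilde S)$. Both responses are increasing and strictly concave on $[0,2\bar\eta]$.
\item[(iii)] For $K$ divisible by five,
\[
c'\min\{1,\sqrt{K/n}\}\ \le\ \cR_{n,K}(\cM_c)\ \le\ C\,(K/n)^{\theta/2}
\]
for some $c',C,\theta>0$. Any $\theta<1$ is allowed if $|z_0|$ is small enough. The upper bound holds with i.i.d.\ uniform signals.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The space $\cI_3$ is spanned by $a^2-1$ and $a^3-a$, and $P_0=\cosh$. In this basis $Nv=(v''(0),\,v'''(0)+2v'(0))$. Hence
\[
N(\kappa(x)-\kappa_0)=\big(-g(x)^2,\ 2g(x)^3\big).
\]
All products that contribute to a given coefficient of $g^2$ or $g^3$ have the same sign. So $|(g^2)_j|\ge b_1|b_{j-1}|$ for even $j\ge2$, and $|(g^3)_j|\ge b_1^2|b_{j-2}|\ge c^3|b_j|$ for odd $j\ge3$. In cumulant coordinates, $\kappa_j=(0,-(g^2)_j,0)$ for even $j\ge2$ and $\kappa_j=(b_j,0,-2b_j+2(g^3)_j)$ for odd $j$. Together with $|b_j|\ge c^{(j+1)/2}$, this gives (N$_\chi$). Identification follows from Theorem~\ref{thm:ident}.

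(ii) We construct a pair for each small $\varepsilon>0$. We seek populations with moment ratios $\phi_j=m_j/\tilde m_j$, and responses with $\tilde b_j=\phi_jb_j$. The means then agree. The variances agree if
\begin{equation}
\sum_{\substack{i+k=j\\ i,k\text{ odd}}}b_ib_k\,\psi(i,k)=0\quad\text{for all even }j,
\qquad \psi(i,k)=\frac{\phi_i\phi_k}{\phi_{i+k}}-1 .
\label{eq:recurrence}
\end{equation}

\emph{Step 1: the populations.} Fix a small $\gamma>0$. For $0<h<1/5$ put $a_l=lh$ for $l=1,\dots,4$, and $p_j=1+\sum_la_l^j$. The Jacobian $(ja_l^{j-1})$ of $(p_1,\dots,p_4)$ is invertible, by Vandermonde's formula. So for small $\varepsilon$ there are points $\tilde a_l(\varepsilon)$, smooth in $\varepsilon$ and equal to $a_l$ at $\varepsilon=0$, such that $\ell_j=\log(p_j/\tilde p_j)$ satisfies
\[
(\ell_1,\ell_2,\ell_3,\ell_4)=(-\varepsilon,-2\varepsilon,\varepsilon,0).
\]
Differentiating at $\varepsilon=0$ gives $\sum_ll^{j-1}\tilde a_l'(0)=O(h^{1-j})$ for $j\le4$. Hence $|\tilde a_l'(0)|\le Ch^{-3}$ with an absolute constant. For $\varepsilon\le\varepsilon_0(h)$ we therefore have $0<\tilde a_l\le5h$ and $|\tilde a_l-a_l|\le2C\varepsilon h^{-3}$. Since $p_j,\tilde p_j\ge1$, we may fix $h$ so small that
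\[
|\ell_j|\le|p_j-\tilde p_j|\le8C\varepsilon j(5h)^{j-1}h^{-3}\le\varepsilon\gamma^{j-4}\qquad\text{for all }j\ge5 .
\]
Let $Q$ be uniform on the five points $(5/p_1)(1,a_1,\dots,a_4)$, and define $\tilde Q$ in the same way. Both have mean one and support in $[0,5]$, and $\phi_j=e^{\ell_j+j\varepsilon}$. In particular $\phi_1=\phi_2=1$ and $\phi_3=e^{4\varepsilon}$.

\emph{Step 2: the responses.} We have $\psi(i,k)=e^{\ell_i+\ell_k-\ell_{i+k}}-1$, so $\psi(1,1)=\psi(1,3)=0$. Up to factors $1+O(\gamma+\varepsilon)$, uniformly in $k\ge5$,
\[
\psi(1,k)\approx-\varepsilon,\qquad\psi(3,3)\approx2\varepsilon,\qquad\psi(3,k)\approx\varepsilon .
\]
Also $|\psi(i,k)|\le6\varepsilon\gamma^{i-4}$ for $5\le i\le k$.

Put $b_j=(-1)^{(j-1)/2}\sigma^j\beta_j$ with $\beta_1=\beta_3=1$ and $\sigma>0$. Equation~\eqref{eq:recurrence} holds for $b$ exactly when it holds for $\beta$. It is automatic for $j=2,4$. For $j=6$ it defines $\beta_5=\psi(3,3)/(2|\psi(1,5)|)=1+O(\gamma+\varepsilon)$. For $j\ge8$ it defines $\beta_{j-1}$ by
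\[
|\psi(1,j-1)|\,\beta_{j-1}=\psi(3,j-3)\,\beta_{j-3}+\tfrac12\sum_{\substack{i+k=j\\ i,k\ge5\text{ odd}}}\beta_i\beta_k\,\psi(i,k).
\]
Suppose all ratios of consecutive terms up to $\beta_{j-3}$ lie in $[\frac12,2]$. Then $\beta_i\beta_k\le2^{i-3}\beta_{j-3}$ for $5\le i\le k$ with $i+k=j$. So the last sum is at most $12\varepsilon\beta_{j-3}\sum_{i\ge5}2^{i-3}\gamma^{i-4}=O(\varepsilon\gamma)\beta_{j-3}$ in absolute value. Hence $\beta_{j-1}/\beta_{j-3}=1+O(\gamma+\varepsilon)$, with an absolute constant. For small $\gamma$ and $\varepsilon$, induction keeps every ratio in $[\frac12,2]$.

Now take $\sigma$ small, independently of $\varepsilon$. Both series converge on $U$ and are bounded there by $\frac12$. On $[0,2\bar\eta]$ the linear term dominates the first derivative and the cubic term dominates the second. So both responses are increasing and strictly concave there. Since $\phi_{j+2}/\phi_j=e^{O(\varepsilon)}$, both satisfy (G$_c$) for all $c$ below a constant that depends only on $\sigma$.

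\emph{Step 3: the targets.} We have
\[
T(\tilde S)-T(S)=\sum_{j\text{ odd}}b_jz_0^j\Big[\phi_j\E_{\tilde Q}(\eta+\tau)^j-\E_Q(\eta+\tau)^j\Big].
\]
The bracket vanishes for $j=1$. For $j=3$ it equals $(e^{4\varepsilon}-1)(3\tau m_2+3\tau^2+\tau^3)\ge12\varepsilon\tau$. For every $j$ its absolute value is at most $\varepsilon C^j$, because the atoms move by $O(\varepsilon)$. Here $C$ depends on $h$ and $\bar\eta$ but not on $\sigma$. For $\sigma$ small the cubic term dominates, and
\[
|T(\tilde S)-T(S)|\ge6\varepsilon\tau\sigma^3|z_0|^3>0 .
\]

(iii) The upper bound is Theorem~\ref{thm:rate} with $R=3$ and design (D2). It is trivial when $n<K$. For the lower bound, group the traders into $K/5$ blocks, each with one trader of each type. At every signal the two laws of a block's total have equal means and variances, have masses bounded below, and differ by $O(\varepsilon)$. Lemma~\ref{lem:hellinger} with $k=3$ gives $H^2\le C\varepsilon^2/K$. Apply \eqref{eq:lecam} with $\varepsilon$ a small multiple of $\min\{1,\sqrt{K/n}\}$.
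\end{proof}

\begin{remark}[Checking the architecture]
Suppose the observed mean, variance and third cumulant of this market are those of a $\tanh$ population. By Theorem~\ref{thm:odd}(i), the true response is then $\tanh$, and the true population is the fitted one. The response family, which cannot be checked from the impact curve, can thus be checked from the same observations $(z_i,Y_i)$. The mere presence of heterogeneity is cheaper to detect, because
\[
\operatorname{Var}(Y\mid z)/K=1-(\E[Y\mid z]/K)^2-\operatorname{Var}_Q\,g(\eta z).
\]
\end{remark}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{Consequences for calibration.} Agreement with the data on cumulants below order $r$ does not validate a simulator's counterfactuals. Theorem~\ref{thm:equiv} supplies a second simulator with the same fit and, whenever $\Gamma\ne0$, a different answer. Agreement through order $r$ does determine the answer for nondegenerate policies within the model. The choice of data also matters: adding volume to net flow removes the whole factor $K^{2L-1}$ from the threshold.

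\paragraph{Open problems.} (1) \emph{The case of $\tanh$ alone.} The lower bound in Theorem~\ref{thm:odd} is a worst case over a class. We do not know whether mean and variance already identify a $\tanh$ market. (2) \emph{Rates for typical networks.} Proposition~\ref{prop:generic} gives (N) but not (N$_\chi$). The best exponent at large $z_0$ is also unknown. (3) \emph{Nonanalytic policies.} The lower bound uses only finitely many derivatives, while the identification proof uses all of them. (4) \emph{Common shocks.} Unobserved signals shared by the traders add their own cumulants, and the identifying order in that model is open.

\section{Conclusion}
\label{sec:conclusion}

\emph{The response function need not be assumed.} For almost every softmax network, anonymous order flow from a fixed population identifies both the response and the joint distribution of sensitivities.

\emph{The cost is set by the reported alphabet.} If $r$ is the least degree of a polynomial vanishing on the possible orders, consistent counterfactual estimation requires $n/K^{r-2}\to\infty$, and for nondegenerate policies this is enough. For binary orders with an odd response in the class (G$_c$), the condition is $n/K\to\infty$.

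\appendix

\section{Verification of assumption (N) for softmax policies}
\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix a nonzero $f\in\cI_r$ and put $\nu(x)=N(\kappa(x)-\kappa_0)(f)$. Each coefficient $\nu_\alpha$ is a polynomial in finitely many Taylor coefficients of the policy, so it is real-analytic in $w$. A real-analytic function on $\R^p$ that is not identically zero vanishes only on a null set, and there are countably many $\alpha$. By the approximation hypothesis, it suffices to find for each $|\alpha|\ge2$ a logit policy of the stated form with $\nu_\alpha\ne0$.

\emph{Step 1: a formula for $\nu$.} Expand the logarithm in $\nu(x)=f(\partial_t)[P_0\log(P_x/P_0)]|_{t=0}$. This gives
\begin{equation}
\nu(x)=\sum_{k=2}^r\frac{(-1)^{k-1}}{k}\,f(\partial_t)\big[(P_x-P_0)^kP_0^{1-k}\big]\Big|_{t=0}.
\label{eq:nu}
\end{equation}
The term $k=1$ is absent because $f$ vanishes on $\cA$. The terms $k>r$ are absent because $P_x-P_0=O(|t|)$.

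\emph{Step 2: a nonzero quadratic form.} Fix $a_0\in\cA$. For vectors $v,v'\in\R^{\cA}$ whose entries sum to zero, define
\[
\mathsf B(v,v')=f(\partial_t)\big[e^{-t\cdot a_0}D_v(t)D_{v'}(t)\big]\Big|_{t=0}.
\]
Let $f_r\ne0$ be the homogeneous part of $f$ of degree $r$, and choose $y$ with $f_r(y)\ne0$. By Lemma~\ref{lem:onto} there are such vectors with $D_v=y\cdot t+O(|t|^r)$ and $D_{v'}=(y\cdot t)^{r-1}+O(|t|^r)$. Their product is $(y\cdot t)^r+O(|t|^{r+1})$, so $\mathsf B(v,v')=r!\,f_r(y)\ne0$.

The symmetric form $\mathsf B$ is therefore nonzero, and $\mathsf B(v,v)$ cannot vanish on the whole open cone where $v(a)>0$ for all $a\ne a_0$. After scaling, we obtain $\mathsf B(v,v)\ne0$ for some $v=\mu-\delta_{a_0}$, where $\mu$ is a positive probability vector on $\cA\setminus\{a_0\}$.

\emph{Step 3: a nearly deterministic logit policy.} Put $u=x_1+\dots+x_d$ and
\[
\pi^\varepsilon(\cdot\mid x)=\frac{\delta_{a_0}+\varepsilon e^u\mu}{1+\varepsilon e^u}.
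\]
This is a logit policy of the stated form. As $\varepsilon\to0$, we have $P_0\to e^{t\cdot a_0}$ and $\varepsilon^{-1}(P_x-P_0)\to(e^u-1)D_v$, locally uniformly in complex $(x,t)$. By \eqref{eq:nu},
\[
\varepsilon^{-2}\nu(x)\to-\tfrac12\,\mathsf B(v,v)\,(e^u-1)^2 .
\]
Every Taylor coefficient of $(e^u-1)^2$ in $x$ of degree at least two is positive. So for each $|\alpha|\ge2$ we have $\nu_\alpha\ne0$ when $\varepsilon$ is small enough.

\emph{Step 4: the architectures.} Multinomial logit contains these policies. A $\tanh$ network approximates them by passing $u$ through one unit per layer, because $\epsilon^{-1}\tanh(\epsilon u)\to u$ locally uniformly in complex $u$ as $\epsilon\to0$. Both families are jointly real-analytic in their weights and inputs.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2018)]{abbe}
E.~Abbe, J.~M. Pereira and A.~Singer. Estimation in the group action channel. \emph{IEEE International Symposium on Information Theory}, 2018.

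\bibitem[Balanov et~al.(2026)]{balanov}
A.~Balanov, T.~Bendory and D.~Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

\bibitem[Bandeira et~al.(2023)]{bandeira}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Applied and Computational Harmonic Analysis} 66, 2023.

\bibitem[Daskalakis and Papadimitriou(2015)]{daskalakis}
C.~Daskalakis and C.~Papadimitriou. Sparse covers for sums of indicators. \emph{Probability Theory and Related Fields} 162, 2015.

\bibitem[de~Paula and Tamer(2026)]{depaula}
\'A.~de~Paula and E.~Tamer. Stochastic potential choices and outcomes. arXiv:2607.21413, 2026.

\bibitem[Fishman et~al.(2026)]{fishman}
N.~Fishman, G.~Gowri, T.~Kumar, J.~Lu, V.~de~Bortoli, J.~S. Gootenberg and O.~Abudayyeh. Count Bridges enable modeling and deconvolving transcriptomic data. arXiv:2603.04730, 2026.

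\bibitem[Fotakis et~al.(2017)]{fotakis}
D.~Fotakis, V.~Kontonis, P.~Krysta and P.~Spirakis. Learning powers of Poisson binomial distributions. arXiv:1707.05662, 2017.

\bibitem[Fox et~al.(2012)]{fox}
J.~T. Fox, K.~Kim, S.~P. Ryan and P.~Bajari. The random coefficients logit model is identified. \emph{Journal of Econometrics} 166, 2012.

\bibitem[Gautier and Kitamura(2013)]{gautier}
E.~Gautier and Y.~Kitamura. Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81, 2013.

\bibitem[Good(1975)]{good}
I.~J. Good. A new formula for cumulants. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 78, 1975.

\bibitem[Graham(2008)]{graham}
B.~S. Graham. Identifying social interactions through conditional variance restrictions. \emph{Econometrica} 76, 2008.

\bibitem[Hern\'andez et~al.(2020)]{hernandez}
C.~Hern\'andez, D.~Quint and C.~Turansick. Estimation in English auctions with unobserved heterogeneity. \emph{RAND Journal of Economics} 51, 868--904, 2020.

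\bibitem[Hoeffding(1956)]{hoeffding}
W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics} 27, 1956.

\bibitem[Ichimura and Thompson(1998)]{ichimura}
H.~Ichimura and T.~S. Thompson. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. \emph{Journal of Econometrics} 86, 1998.

\bibitem[Ishbulatov(2026)]{ishbulatov}
S.~Ishbulatov. Reliability and identifiability in Persona-Trained Monte Carlo: variance decomposition, stability bounds, and the identifiability of heterogeneous news reaction. arXiv:2607.04627, 2026.

\bibitem[Klich(2026)]{klich}
I.~Klich. On factorizing aggregate counting distributions into independent latent processes. arXiv:2607.14409, 2026.

\bibitem[Lucas(1976)]{lucas}
R.~E. Lucas. Econometric policy evaluation: a critique. \emph{Carnegie-Rochester Conference Series on Public Policy} 1, 1976.

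\bibitem[Roos(2000)]{roos}
B.~Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory of Probability and Its Applications} 45, 2000.

\bibitem[Schennach(2013)]{schennach}
S.~M. Schennach. Regressions with Berkson errors in covariates: a nonparametric approach. \emph{Annals of Statistics} 41, 2013.

\bibitem[Sigworth(1980)]{sigworth}
F.~J. Sigworth. The variance of sodium current fluctuations at the node of Ranvier. \emph{Journal of Physiology} 307, 1980.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang(2004)]{wang}
L.~Wang. Estimation of nonlinear models with Berkson measurement errors. \emph{Annals of Statistics} 32, 2004.

\end{thebibliography}

\end{document}
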